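\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\w}{\bm{\omega}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}

\begin{document}
\title{The Convergence Bound of OFDMA-F$^2$L:\\
Counterexamples, a Correction, and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flexible aggregation-based federated learning (F$^2$L) lets clients run unequal numbers of local iterations. The main theorem of Hu \emph{et al.} bounds its optimality gap over an orthogonal frequency division multiple-access (OFDMA) air interface. This paper shows that the theorem is false as stated, so that no proof of it at full strength exists. It fails for two identical clients with a scalar quadratic loss. We prove a corrected bound of the same form, which covers non-convex losses and time-varying schedules. The proof treats a whole round as one perturbed gradient step and needs no auxiliary lemma or sequence. Under explicit additional conditions, it returns the original inequality with its constants unchanged. For fixed unbiased schedules, a positive initial gap, and small learning rates, the original inequality holds whenever the effective number of steps per round exceeds one. This threshold is sharp.
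\end{abstract}

\section{Introduction}

In wireless federated learning (FL), a client must fit both its training and its upload into one aggregation round. Clients with slow processors or poor channels therefore complete fewer iterations. Flexible aggregation \cite{ruan} accepts their updates and rescales them.

Hu \emph{et al.} \cite{hu} combine this rule with the selection of clients, subchannels, and modulations in a scheme called OFDMA-F$^2$L. Their scheduling objective comes from a convergence bound \cite[Theorem~1]{hu}. A simple proof of that bound is thus desirable. However, the bound does not follow from its hypotheses. We repair the statement and prove the repaired version directly. All statements about \cite{hu} refer to its arXiv version.

\subsection{Related Work}

For unbiased stochastic gradient descent (SGD), smoothness and the Polyak--{\L}ojasiewicz (PL) condition give geometric convergence to an error floor by a standard argument \cite{karimi,bottou}. The proof in \cite{hu} follows this pattern, although its aggregated direction lacks the required moments. Ajalloeian and Stich \cite{ajalloeian} extended the argument to a bias that is a function of the current iterate. Our descent step adapts theirs to a random bias that is correlated with the noise.

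Several other ingredients come from the FL literature. Writing a round as a weighted average of gradients times an effective number of steps follows Wang \emph{et al.} \cite{fednova}. Bounding the local drift by second moments goes back at least to \cite{stich,yu}, and the martingale treatment of the noise appears in, e.g., \cite{scaffold}. Cho \emph{et al.} \cite{cho} analyzed the non-vanishing error caused by biased client selection.

Existing bounds for related schemes have different hypotheses. Ruan \emph{et al.} \cite{ruan} assume strong convexity and a decaying learning rate. Pasechnyuk-Vilensky and Tak\'a\v{c} \cite{hew} obtain PL rates for unequal iteration numbers with convex losses and optimized server weights. Wang \emph{et al.} \cite{abc} treat uniformly sampled clients through virtual trajectories and a chain of lemmas. Their noise model is much less restrictive than ours, and part of our brevity is owed to the moment assumption of \cite{hu}. We know of no earlier correction of \cite[Theorem~1]{hu}.

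\subsection{Contribution and Organization}

This paper makes three contributions.
\begin{itemize}
\item We disprove \cite[Theorem~1]{hu} with scalar quadratic examples and locate the two faulty steps in its proof.
\item We prove a corrected bound from one bias estimate, one noise estimate, and one application of the descent inequality.
\item We recover the original bound, with its exact constants, under additional conditions.
\end{itemize}

Section~\ref{sec-model} gives the model. Section~\ref{sec-problem} states and refutes the original claim. Section~\ref{sec-analysis} presents the corrected results, and Section~\ref{sec-con} concludes. The two main proofs are in the appendices.

\section{System Model and Assumptions}\label{sec-model}

\subsection{F$^2$L Model}

There are $M$ clients. Client $m$ holds a fraction $p_m=D_m/D>0$ of the data and has a differentiable loss $F_m:\mathbb{R}^d\to\mathbb{R}$. The global loss $F=\sum_m p_mF_m$ has a minimizer $\w^*$.

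In round $\tau=0,1,\ldots$, a nonempty set $\M_\tau$ of clients is selected. Each $m\in\M_\tau$ starts from $\w_m^\tau(0)=\w^\tau$ and runs $I_m^\tau\in\{1,\ldots,A\}$ iterations
\begin{equation}\label{eq-local}
\w_m^\tau(i+1)=\w_m^\tau(i)-\eta\,\bm g_{m,i}^\tau,\qquad 0\le i<I_m^\tau .
\end{equation}
Each stochastic gradient $\bm g_{m,i}^\tau$ uses a fresh independent mini-batch and has conditional mean $\nabla F_m(\w_m^\tau(i))$. The server then sets
\begin{equation}\label{eq-global}
\w^{\tau+1}=\w^\tau-\eta\sum_{m\in\M_\tau}\frac{Ap_m}{I_m^\tau}\sum_{i=0}^{I_m^\tau-1}\bm g_{m,i}^\tau .
\end{equation}
This is Scheme~C of \cite{ruan}, and it is the update analyzed in \cite[Appendix~A]{hu}. The main text of \cite{hu} writes the global loss and the aggregation differently, and its Algorithm~1 has a clipping step that the analysis omits. Example~\ref{ex-two} below covers those readings too.

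The air interface enters only through the schedule $\{\M_\tau,I_m^\tau\}$. The schedule is independent of the mini-batches, so we condition on it and regard it as deterministic. We write $\E_\tau$ for expectation given the history before round $\tau$, and define
\begin{equation}
\Delta_\tau=\E F(\w^\tau)-F(\w^*),\qquad
a_\tau=A\sum_{m\in\M_\tau}p_m,\qquad
S_\tau=A^2\sum_{m\in\M_\tau}\frac{p_m^2}{I_m^\tau}.
\end{equation}
Here $a_\tau$ is the sum of the weights in \eqref{eq-global}, i.e., the effective number of steps. Up to the factor $A^2$, $S_\tau$ is the scheduling objective of \cite[Problem~P2]{hu}.

\subsection{Assumptions}

The following hypotheses are those used in \cite{hu}.

\begin{assumption}\label{ass}
There are constants $L_c,\rho>0$ and $\kappa_1,\kappa_2,\Theta\ge0$ such that:
\begin{enumerate}
\item every $\nabla F_m$, and hence $\nabla F$, is $L_c$-Lipschitz;
\item $0<\eta\le1/L_c$;
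\item $\E_\tau\|\bm g_{m,i}^\tau\|^2\le\kappa_1+\kappa_2\|\nabla F(\w^\tau)\|^2$ for every gradient in \eqref{eq-local};
\item $\|\nabla F(\w)\|^2\ge2\rho\,(F(\w)-F(\w^*))$ for all $\w$;
\item $F(\w^0)-F(\w^*)=\Theta$.
\end{enumerate}
\end{assumption}

We exclude the trivial case of constant $F$. Then $\rho\le L_c$, because a gradient step of size $1/L_c$ shows that $F(\w)-F(\w^*)\ge\|\nabla F(\w)\|^2/(2L_c)$.

\section{Problem Statement}\label{sec-problem}

For a parameter $\psi>0$, put
\begin{equation}\label{eq-phi}
\phi_1=\eta\kappa_1\psi,\qquad
\phi_2=\eta(1-\kappa_2\psi),\qquad
\Phi=\frac{\phi_1}{2\rho\phi_2}.
\end{equation}
In this notation, \cite[Theorem~1]{hu} claims that Assumption~\ref{ass} implies
\begin{equation}\label{eq-claim}
\Delta_\tau\le(1-2\rho\phi_2)^\tau\Theta+\phi_1\frac{1-(1-2\rho\phi_2)^\tau}{2\rho\phi_2},
\qquad\text{with }\psi=\frac{\eta L_cS}{2}.
\end{equation}
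The right-hand side equals $\Phi+(1-2\rho\phi_2)^\tau(\Theta-\Phi)$. We read the claim in expectation and with $S_\tau=S$ in all rounds, since its derivation treats $\phi_1$ and $\phi_2$ as constants. Both examples below use exact gradients and constant $S_\tau$, so neither convention affects them.

\begin{example}[Identical clients]\label{ex-one}
Let $F_m(\omega)=\omega^2/2$, $p_m=1/M$, and $\omega^0\ne0$. In each round, select $N$ clients and let each run one iteration. For every $\eta\in(0,1]$, Assumption~\ref{ass} holds with $L_c=\rho=\kappa_2=1$ and $\kappa_1=0$. We have $a_\tau=a=AN/M$, $S=a^2/N$, and $\omega^{\tau+1}=(1-\eta a)\omega^\tau$. Hence
\begin{equation}\label{eq-ex}
\Delta_\tau=(1-\eta a)^{2\tau}\Theta,
\quad\text{whereas \eqref{eq-claim} asserts}\quad
\Delta_\tau\le\Big(1-2\eta+\frac{\eta^2a^2}{N}\Big)^{\tau}\Theta .
\end{equation}
The claim fails in each of the following cases, all of which have $\phi_2>0$.
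\begin{enumerate}
\item[(a)] For $A=1$, $M=N=2$, and $\eta=1/2$, the gap is $4^{-\tau}\Theta$ and the claimed bound is $8^{-\tau}\Theta$.
\item[(b)] At $\tau=1$, the gap minus the claimed bound is $[2\eta(1-a)+\eta^2a^2(1-1/N)]\Theta$. This is positive for every $\eta$ if $a<1$, or if $a=1$ and $N\ge2$.
\item[(c)] For $A=6$, $M=N=36$, and $\eta=1/2$, the gap is $4^{\tau}\Theta$ and the claimed bound is $4^{-\tau}\Theta$.
\end{enumerate}
\end{example}

\begin{example}[Biased selection]\label{ex-two}
Let $p_1=p_2=1/2$, $F_1(\omega)=(\omega-1)^2/2$, and $F_2(\omega)=(\omega+1)^2/2$, so that $F(\omega)=(\omega^2+1)/2$. Run an even number $G$ of rounds with one local iteration each. Select only client~1 in the first $G/2$ rounds and only client~2 afterwards. For $\eta\in(0,1]$, Assumption~\ref{ass} holds with $L_c=\rho=1$ and $\kappa_1=\kappa_2=2$, and $S=A^2/4$.

Start at $\omega^0=1$. Client~1 has zero gradient there, so $\Delta_\tau=\Theta=1/2$ for $\tau\le G/2$. If $\eta S<1/2$, then $0<\phi_2<1$ and
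\[
\Phi=\frac{\eta S}{2(1-\eta S)}<\frac12 .
\]
Thus \eqref{eq-claim} fails for $1\le\tau\le G/2$. Taking $\eta$ small and then $\tau=G/2$ large makes its right-hand side arbitrarily small, so no constant factor repairs it.

For $A=2$, the selected client has aggregation coefficient one and all iterates lie in $[-1,1]$. The literal formulas \cite[(1) and (3)]{hu} then give the same loss and the same iterates, and clipping at any radius of at least one has no effect.
\end{example}

To locate the errors, write \eqref{eq-global} as $\w^{\tau+1}=\w^\tau-\eta\bm d$. The argument in \cite[Appendix~A]{hu} rests on
\[
\langle\nabla F(\w^\tau),\E_\tau\bm d\rangle=\|\nabla F(\w^\tau)\|^2,
\qquad
\E_\tau\|\bm d\|^2\le S_\tau\big(\kappa_1+\kappa_2\|\nabla F(\w^\tau)\|^2\big).
\]
The first relation ignores the factor $a_\tau$, the local drift, and the unselected clients. The second drops cross terms between gradients that are not centered. In Example~\ref{ex-one}, $\bm d=a\omega^\tau$, so the first requires $a=1$ and the second requires $N=1$. The problem is therefore to obtain a bound of the form \eqref{eq-claim} without either relation.

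\section{Convergence Analysis of OFDMA-F$^2$L}\label{sec-analysis}

\subsection{Definitions}

Two features of the schedule are missing from \eqref{eq-claim}.

\begin{definition}[Mean lag and selection bias]
As in \cite[Definition~1]{hu}, let $\gamma_m$ bound $\|\nabla F_m(\w)-\nabla F(\w)\|$ for all $\w$. The mean lag and the selection bias of round $\tau$ are
\begin{equation}
J_\tau=\frac{A}{a_\tau}\sum_{m\in\M_\tau}p_m\frac{I_m^\tau-1}{2},\qquad
\Gamma_\tau=\frac{A}{a_\tau}\min\Big\{\sum_{m\in\M_\tau}p_m\gamma_m,\ \sum_{m\notin\M_\tau}p_m\gamma_m\Big\}.
\end{equation}
\end{definition}

We have $\Gamma_\tau=0$ if all clients are selected, however different their losses are. We also have $\Gamma_\tau=0$ for any selection if the losses are identical and we take $\gamma_m=0$. When $\kappa_1=0$, we read $\Gamma_\tau/\sqrt{\kappa_1}$ as $0$ if $\Gamma_\tau=0$ and as $+\infty$ otherwise.

\subsection{Convergence Analysis}

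\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold. Let $\psi>0$ satisfy $\kappa_2\psi<1$, and define $\phi_1$ and $\phi_2$ by \eqref{eq-phi}. Suppose that, in every round,
\begin{equation}\label{eq-cond}
\eta L_ca_\tau\le1
\qquad\text{and}\qquad
\frac{\Gamma_\tau}{\sqrt{\kappa_1}}+\eta L_cJ_\tau+\sqrt{\frac{\eta L_cS_\tau}{a_\tau}}\le\sqrt\psi .
\end{equation}
Then, for every $\tau\ge0$,
\begin{equation}\label{eq-main}
\Delta_\tau\le Q_\tau\Theta+\phi_1\frac{1-Q_\tau}{2\rho\phi_2},
\qquad Q_\tau=\prod_{j=0}^{\tau-1}(1-a_j\rho\phi_2),
\end{equation}
and every factor of $Q_\tau$ lies in $[0,1)$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app-thm}.
\end{proof}

The first condition in \eqref{eq-cond} is needed up to a factor of two, since Example~\ref{ex-one} diverges when $\eta L_ca>2$. The second specifies how large $\psi$ must be. No schedule is excluded. Indeed, $a_\tau$, $J_\tau$, and $S_\tau/a_\tau$ are at most $A$, and $\Gamma_\tau\le\max_m\gamma_m$. Both conditions can thus be met by decreasing $\eta$ and enlarging $\kappa_1$, the latter at the cost of a higher floor.

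Choosing $\psi$ as in \eqref{eq-claim} gives back the original constants.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold with $S_\tau=S$ in all rounds. Take $\psi=\eta L_cS/2$, so that $\phi_1$ and $\phi_2$ are those of \cite{hu}. Suppose that $\phi_2>0$ and that, in every round,
\begin{equation}\label{eq-cor}
\eta L_ca_\tau\le1
\qquad\text{and}\qquad
\frac{\Gamma_\tau}{\sqrt{\kappa_1}}+\eta L_cJ_\tau\le\sqrt{\eta L_cS}\,\Big(\frac1{\sqrt2}-\frac1{\sqrt{a_\tau}}\Big).
\end{equation}
If $\Theta\ge\Phi$, then \eqref{eq-claim} holds for every $\tau$. If $\Theta<\Phi$, then $\Delta_\tau\le\Phi$ for every $\tau$. In both cases, $\limsup_{\tau\to\infty}\Delta_\tau\le\phi_1/(2\rho\phi_2)$.
\end{corollary}
\begin{proof}
For this $\psi$, \eqref{eq-cor} is \eqref{eq-cond}, so $\Delta_\tau\le\Phi+Q_\tau(\Theta-\Phi)$. Moreover, \eqref{eq-cor} forces $a_\tau\ge2$, so $0\le Q_\tau\le(1-2\rho\phi_2)^\tau$. All three assertions follow.
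\end{proof}

For instance, take $M=A=10$, as in the experiments of \cite{hu}, with equal datasets and all clients completing ten iterations. Then $a_\tau=10$, $S=1$, $J_\tau=4.5$, and $\Gamma_\tau=0$, and \eqref{eq-cor} holds whenever $\eta L_c\le0.007$.

For small learning rates, the requirement $a_\tau\ge2$ can be relaxed.

\begin{proposition}\label{prop}
Use the same schedule in every round, with $\Gamma_\tau=0$ and $a_\tau=a>1$. Fix the constants of Assumption~\ref{ass}, with $\Theta>0$. Then there is $\eta_0>0$ such that, whenever Assumption~\ref{ass} holds with $\eta\le\eta_0$, the original bound \eqref{eq-claim} holds for every $\tau$.
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{app-prop}.
\end{proof}

By Example~\ref{ex-one}(b), the hypothesis $a>1$ cannot be weakened to $a\ge1$. Under full participation, it simply says that $A\ge2$. We do not claim that the other sufficient conditions above are necessary.

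\section{Conclusion}\label{sec-con}

The convergence bound of \cite{hu} is false under its stated hypotheses. A bound of the same form follows by viewing each round as one perturbed gradient step, and the original constants are valid under Corollary~\ref{cor} or Proposition~\ref{prop}. The corrected floor depends on the selection bias and the mean lag as well as on $S_\tau/a_\tau$, so minimizing $S_\tau$ alone need not minimize it. We have not examined the separate weighted sum rate optimization in \cite{hu}.

\appendices
\section{Proof of Theorem~\ref{thm}}\label{app-thm}

Fix a round and drop its index from the schedule and the local variables. Put
\[
\bm v=\nabla F(\w^\tau),\qquad K=\kappa_1+\kappa_2\|\bm v\|^2,\qquad t=\eta L_ca\le1,\qquad
\|\bm X\|_*=(\E_\tau\|\bm X\|^2)^{1/2}.
\]
Give each gradient $\bm g_{m,i}$ of the round the weight $q_{m,i}=Ap_m/(aI_m)$. Then $\sum q_{m,i}=1$, $\sum q_{m,i}\,i=J$, and $\sum q_{m,i}^2=S/a^2$. With $\bm h_{m,i}=\nabla F_m(\w_m(i))$, the update \eqref{eq-global} becomes
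\[
\w^{\tau+1}=\w^\tau-\eta a(\bm v+\bm b+\bm n),\qquad
\bm b=\sum q_{m,i}(\bm h_{m,i}-\bm v),\qquad
\bm n=\sum q_{m,i}(\bm g_{m,i}-\bm h_{m,i}).
\]

\emph{Bias.} Each local step has $\|\cdot\|_*$-norm at most $\eta\sqrt K$, so $\|\bm h_{m,i}-\nabla F_m(\w^\tau)\|_*\le L_c\,i\,\eta\sqrt K$. The vectors $p_m(\nabla F_m(\w^\tau)-\bm v)$ sum to zero over all clients. Their sums over the selected and the unselected clients thus have equal norms, which gives $\|\sum q_{m,i}(\nabla F_m(\w^\tau)-\bm v)\|\le\Gamma$. By the triangle inequality,
\begin{equation}\label{eq-bias}
\|\bm b\|_*\le\beta\triangleq\Gamma+\eta L_cJ\sqrt K .
\end{equation}

\emph{Noise.} Order the pairs $(m,i)$ lexicographically. Each $\bm g_{m,i}-\bm h_{m,i}$ has mean zero given the earlier mini-batches, so these vectors are orthogonal in mean square. Centering does not increase a second moment. Hence
\begin{equation}\label{eq-noise}
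\E_\tau\bm n=\bm0,\qquad \|\bm n\|_*\le\nu\triangleq\sqrt{SK}/a .
\end{equation}

\emph{Descent.} The smoothness of $F$ gives
\begin{align}
\frac{2}{\eta a}\big(\E_\tau F(\w^{\tau+1})-F(\w^\tau)\big)
&\le-2\langle\bm v,\bm v+\E_\tau\bm b\rangle+t\|\bm v+\bm b+\bm n\|_*^2\notag\\
&\le-(2-t)\|\bm v\|^2+2(1-t)\|\bm v\|\beta+t(\beta+\nu)^2\label{eq-expand}\\
&\le-\|\bm v\|^2+(\beta+\sqrt t\,\nu)^2\label{eq-square}\\
&\le-\|\bm v\|^2+\psi K.\label{eq-psi}
\end{align}
Here \eqref{eq-expand} expands the square around $\bm v$ and applies \eqref{eq-bias} and \eqref{eq-noise}, with no independence between $\bm b$ and $\bm n$ required. Step \eqref{eq-square} uses $2\|\bm v\|\beta\le\|\bm v\|^2+\beta^2$ and $t\le\sqrt t$. Step \eqref{eq-psi} uses \eqref{eq-cond} and $\kappa_1\le K$. In terms of \eqref{eq-phi}, we have shown that
\begin{equation}\label{eq-round}
\E_\tau F(\w^{\tau+1})-F(\w^\tau)\le\frac{a_\tau}{2}\big(\phi_1-\phi_2\|\bm v\|^2\big).
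\end{equation}
Since $\phi_2>0$, applying the PL condition and taking expectations yields
\[
\Delta_{\tau+1}-\Phi\le(1-a_\tau\rho\phi_2)(\Delta_\tau-\Phi).
\]
The factor lies in $[0,1)$ because $0<a_\tau\rho\phi_2\le a_\tau L_c\eta\le1$. Iterating from $\Delta_0=\Theta$ proves \eqref{eq-main}. \hfill$\square$

\section{Proof of Proposition~\ref{prop}}\label{app-prop}

Keep the notation of Appendix~\ref{app-thm}, with $\psi=\eta L_cS/2$ and $\eta$ so small that $t\le1$. Inequality \eqref{eq-expand} still holds, as it did not use the second condition in \eqref{eq-cond}.

Since $\Gamma=0$, we have $\beta=ct\nu$ with $c=J/\sqrt S$. Also, $at\nu^2/2=\psi K$. Substituting $2(1-t)\|\bm v\|\beta\le\sqrt t\,\|\bm v\|^2+\beta^2/\sqrt t$ into \eqref{eq-expand} gives
\[
\E_\tau F(\w^{\tau+1})-F(\w^\tau)
\le-\Big[\frac{a(2-t-\sqrt t)}{2}\Big]\eta\|\bm v\|^2+\Big[c^2\sqrt t+(1+ct)^2\Big]\eta\psi K .
\]
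As $\eta\to0$, the two brackets tend to $a$ and $1$, respectively, while $\phi_2/\eta\to1$ and $\Phi\to0$. Since $a>\sqrt a>1$ and $\Theta>0$, there is $\eta_0>0$ such that, for all $\eta\le\eta_0$, the first bracket is at least $\sqrt a$, the second is at most $\sqrt a$, $0<2\sqrt a\,\rho\phi_2\le1$, and $\Phi\le\Theta$.

For such $\eta$, \eqref{eq-round} holds with $\sqrt a$ in place of $a_\tau/2$. The same iteration then gives
\[
\Delta_\tau-\Phi\le(1-2\sqrt a\,\rho\phi_2)^\tau(\Theta-\Phi)\le(1-2\rho\phi_2)^\tau(\Theta-\Phi),
\]
which is \eqref{eq-claim}. \hfill$\square$

\end{document}
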